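# Characterizing the dimension seen by smooth neural tangent kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Data are often assumed to lie near a set whose dimension $s$ is far below the ambient dimension $d$. We determine how much an infinitely wide network with a smooth activation gains from this. If the power series coefficients of its Neural Tangent Kernel (NTK) decay like $\exp(-\Theta(p^\theta))$, the governing quantity is the mixed dimension
$$D=\frac{(1-\theta)s+2\theta d}{1+\theta}.$$
At every depth, $D=(s+2d)/3$ for Tanh, Sigmoid, Softplus and SiLU, and $D=d$ for GELU. First, for an arbitrary data distribution, we bound the eigenvalue counting function above and below by a sum of local polynomial ranks. This yields the sharp eigenvalue decay on $s$-dimensional data. Second, consider any smooth $s$-dimensional manifold whose points carry noise of size $n^{-A}$, with $A$ arbitrarily large. We prove that the best test error on the whole training trajectory, for worst-case $\beta$-Hölder targets, is $n^{-2\beta/(2\beta+D)+o(1)}$. The same holds without input noise on a dense set of smooth manifolds. In the kernel regime, smooth networks therefore suffer a curse of ambient dimension even on curves, where ReLU networks do not.

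## 1 Introduction

A standard explanation for the success of learning in high dimension is that data are intrinsically low dimensional. On an $s$-dimensional manifold, a $\beta$-Hölder function can be learned from $n$ noisy labels with squared error $n^{-2\beta/(2\beta+s)}$, whatever the ambient dimension. Classical methods benefit from such structure without knowing the manifold (Bickel & Li, 2007; Hamm & Steinwart, 2021). One would like to know whether networks trained by gradient descent do so too.

For wide networks this is a question about the spectrum of the NTK (Jacot et al., 2018) on non-uniform data. For ReLU, the reproducing kernel Hilbert space (RKHS) is a Sobolev space and the trace theorem gives a positive answer. For smooth activations such as Tanh and GELU, the RKHS lies inside every Sobolev space and that argument is unavailable.

Murray et al. (2023) approached smooth activations through the expansion $K(x,y)=\sum_pc_p\langle x,y\rangle^p$. By truncating it, they bounded the smallest eigenvalue of the Gram matrix on arbitrary data. Their exponents involve the linear rank of the data, and they identify this curse of dimensionality as a weakness of the result.

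We show that part of this curse belongs to the kernel itself, and we determine exactly which part. The answer is read off from the decay of $c_p$, and it governs both the spectrum and the test error.

### 1.1 Contributions

Lemma 3.1 shows that $\log(1/c_p)\asymp p^\theta$ at every depth, with $\theta$ determined by the activation. Our results use only this property.

- In Theorem 4.1 we give a two-sided description of the NTK spectrum for every data distribution, including every finite dataset.
- In Theorem 4.2 we find the sharp decay on $s$-dimensional data. For Tanh it is $\log(1/\lambda_j)\gtrsim j^{1/(d+s/2)}$, and this order is attained on every regular fractal that is not flat.
- In Theorem 5.1, our main result, we find the exact exponent of the learning rate near smooth manifolds. The lower bound holds simultaneously for all ridge parameters and stopping times, so it applies even to an oracle that sees the test error.

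**Table 1.** Dimension governing the learning rate for Lipschitz targets. The ReLU row follows from known results, see Remark 5.2.

| Activation | $\theta$ | Dimension | Test error near a curve |
|---|---|---|---|
| ReLU | – | $s$ | $n^{-2/3}$ |
| Tanh, Sigmoid, Softplus, SiLU | $1/2$ | $(s+2d)/3$ | $n^{-6/(2d+7)+o(1)}$ |
| GELU, Erf, Gaussian | $1$ | $d$ | $n^{-2/(d+2)+o(1)}$ |

### 1.2 Related work

**NTK spectrum:** for uniform data, Azevedo & Menegatto (2015) express the eigenvalues through $c_p$. Bietti & Bach (2021) and Chen & Xu (2021) identify the ReLU RKHS, and Li et al. (2024) treat general full-dimensional domains. Holzmüller & Schölpple (2026) cover many finitely smooth activations and obtain superpolynomial decay for smooth ones. The closest result to ours is Theorem 4.8 of Murray et al. (2023).

**Smooth kernels:** Belkin (2018) gives distribution-free upper bounds in terms of $d$. Janz et al. (2026) obtain sharp effective dimensions for Gevrey kernels on cubes, the analogue of our case $s=d$. Upper bounds in terms of $s$ are known for manifolds with controlled high-order derivatives (Altschuler et al., 2019) and for algebraic varieties (Altschuler & Parrilo, 2021). Takhanov (2026) studies polynomial decay exponents on fractals, which do not distinguish between smooth kernels. For analytic kernels, $\theta=1$, the appearance of $d$ in the spectrum reflects a classical phenomenon: thin sets, even smooth curves, can be non-pluripolar (Diederich & Fornæss, 1982). Our contributions are the localization theorem, the mixed dimension and the matching learning rates.

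**Techniques:** we borrow piecewise polynomial approximation from Birman & Solomyak (1967), needle polynomials from Kroó & Swetits (1992), and a leave-one-out argument in the style of Forster & Warmuth (2002).

## 2 Preliminaries

Inputs lie on $\mathbb S^d\subset\mathbb R^{d+1}$, with $d\ge2$ fixed, and $B(x,r)$ is a closed Euclidean ball. Constants $c,C>0$ may change between lines. They depend on $d$, the network and the fixed objects in a statement, but never on $n$, $t$ or an eigenvalue index. For a polynomial $q$, we write $\|q\|_2$ for the Euclidean norm of its coefficients.

A *manifold* is a compact $C^\infty$ submanifold of $\mathbb S^d$ without boundary. The class $C^\beta$ consists of restrictions of functions on $\mathbb R^{d+1}$ whose derivatives of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta+1-\lceil\beta\rceil$. Thus $\beta=1$ means Lipschitz.

### 2.1 NTK parametrization

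We use the fully connected network of Murray et al. (2023), with $L\ge1$ hidden layers and activation $\phi$. The weight and bias scales are $\gamma_w,\gamma_b$ in the first layer and $\sigma_w,\sigma_b$ afterwards. Let $\mu_p(\phi)$ be the normalized Hermite coefficients, and put $R(\rho)=\sigma_b^2+\sigma_w^2\sum_p\mu_p(\phi)^2\rho^p$.

**Assumption 1.** We have $\gamma_w,\gamma_b,\sigma_w>0$, $\gamma_w^2+\gamma_b^2=1$ and $R(1)=1$.

This is unit variance initialization with a first-layer bias. The NTK is $K(x,y)=\Theta^{(L+1)}(\langle x,y\rangle)$, where (Daniely et al., 2016; Jacot et al., 2018)
$$\Theta^{(1)}=\Sigma^{(1)}=\gamma_b^2+\gamma_w^2\rho,\qquad \Sigma^{(l)}=R(\Sigma^{(l-1)}),\qquad \Theta^{(l)}=\Sigma^{(l)}+\Theta^{(l-1)}R'(\Sigma^{(l-1)}).\tag{1}$$

### 2.2 Spectrum

Let $\mathcal H$ be the RKHS of $K$. For a probability measure $\nu$ on $\mathbb S^d$, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the integral operator of $K$ on $L^2(\nu)$. When $\nu$ is an empirical measure, these are the eigenvalues of the Gram matrix $\mathbf K=\frac1n[K(x_i,x_j)]$. Define
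$$N(t)=\#\{j:\lambda_j>e^{-t}\},\qquad N_{\rm eff}(\tau)=\sum_j\frac{\lambda_j}{\lambda_j+\tau}.$$
The packing number $\mathcal P(r)$ is the largest size of an $r$-separated subset of $\operatorname{supp}\nu$.

## 3 The power series of a smooth NTK

**Assumption 2.** For some $r\ge0$ and $\theta\in(0,1]$, we have $\phi^{(r)}(x)=\int\psi(\xi)e^{i\xi x}d\xi$, where $\psi$ is even and $ce^{-C|\xi|^{2\theta}}\le\psi(\xi)\le Ce^{-c|\xi|^{2\theta}}$.

Every $\theta\in(0,1]$ occurs. Table 2 verifies the assumption for common activations.

**Table 2.** The function $\psi$, up to rescaling its argument and its value.

| Activation | $r$ | $\psi(\xi)$ | $\theta$ |
|---|---|---|---|
| Tanh, Sigmoid, Softplus | $1,1,2$ | $\xi/\sinh\xi$ | $1/2$ |
| SiLU | $2$ | $\xi^2\cosh\xi/\sinh^2\xi$ | $1/2$ |
| Gaussian, Erf | $0,1$ | $e^{-\xi^2/2}$ | $1$ |
| GELU | $2$ | $(1+\xi^2)e^{-\xi^2/2}$ | $1$ |

Assumptions 1 and 2 are in force from now on.

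**Lemma 3.1.** At every depth, $K(x,y)=\sum_pc_p\langle x,y\rangle^p$ with $ce^{-Cp^\theta}\le c_p\le Ce^{-cp^\theta}$ for all $p\ge0$.

To the eigenvalue level $e^{-t}$, $t\ge1$, we attach a length and a frequency,
$$\ell=\tfrac14t^{-(1-\theta)/(2\theta)},\qquad k=t/\ell.$$
The intuition is as follows. Only degrees up to $p\asymp t^{1/\theta}\asymp t/\ell^2$ matter at this level. For such $p$, the function $\langle x,y\rangle^p$ falls to $e^{-t}$ at distance of order $\ell$. The kernel therefore splits the data into cells of size $\ell$, and inside each cell it behaves like a polynomial kernel of degree $t$.

There are about $\ell^{-s}$ cells, which reflects the intrinsic dimension. Each can carry about $t^d$ polynomials, which reflects the ambient dimension. The product is
$$\ell^{-s}t^d\asymp t^\kappa\asymp k^D,\qquad \kappa=d+\frac{1-\theta}{2\theta}\,s,\qquad D=\frac{(1-\theta)s+2\theta d}{1+\theta}.\tag{2}$$

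## 4 Analyzing the spectrum on arbitrary data

### 4.1 Localization

For $z\in\mathbb S^d$, identify $z^\perp$ with $\mathbb R^d$ by any orthonormal basis and let $v_z(x)=(x-\langle x,z\rangle z)/\ell$. The *local rank* $\operatorname{rk}_z(m)$ is the number of eigenvalues exceeding $e^{-m}$ of the moment matrix
$$\Big[\int_{B(z,\ell)}v_z(x)^{\alpha+\alpha'}d\nu(x)\Big]_{|\alpha|,|\alpha'|\le m}.$$
It depends on the network only through $\ell$.

**Theorem 4.1.** For every sufficiently large constant $b$ there is a constant $C$ with the following property. For every probability measure $\nu$, every $t\ge C$ and every maximal $\ell$-separated set $Z\subset\operatorname{supp}\nu$,
$$N(t)\le\sum_{z\in Z}\operatorname{rk}_z(\lceil bt\rceil)\le C\,N(Ct).$$

In particular, uniformly in $\nu$, for each fixed $a\ge1$ and all large $t$,
$$N(t)\le C\,\mathcal P(\ell)\,t^d,\qquad N_{\rm eff}(e^{-at})\le C_a\,\mathcal P(\ell)\,t^d.\tag{3}$$

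### 4.2 Eigenvalue decay on low-dimensional data

Call $\nu$ *$s$-regular* if $\nu(B(x,r))\asymp r^s$ for $x\in\operatorname{supp}\nu$ and $r\le1$. Following Jonsson & Wallin (1984), call $E\subset\mathbb S^d$ *non-flat* if there is $\epsilon>0$ such that, for all $x\in E$, $r\le\epsilon$ and unit vectors $a\perp x$, some $x'\in E\cap B(x,r)$ has $|\langle x',a\rangle|\ge\epsilon r$.

Both conditions hold for the natural measure on a self-similar set that satisfies the open set condition and lies in no hyperplane, placed on the sphere by a smooth chart. Products of Cantor sets give examples for every $s\in(0,d)$, and a cube gives $s=d$.

**Theorem 4.2.** Let $0<s\le d$ and let $\kappa$ be as in (2).

1. If $\mathcal P(r)\le Br^{-s}$ for all $r\le1$, then $\lambda_j\le\exp(-cj^{1/\kappa})$ for $j\ge C$. The constants depend on $\nu$ only through $s$ and $B$.
2. If $\nu$ is $s$-regular with non-flat support, then $\log(1/\lambda_j)\asymp j^{1/\kappa}$ for $j\ge C$. With probability at least $1-1/n$, the Gram matrix of $n$ independent samples satisfies the same estimate for $C\le j\le n^c$.
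3. If $\nu$ is uniform on a real-analytic $s$-dimensional manifold, then $N(t)\asymp k^s$ for large $t$.

For data of linear rank $r$, Murray et al. obtain the exponent $1/(2r)$ when $\theta=1/2$ and $1/r$ when $\theta=1$. Such data lie on a sphere of dimension $d=r-1$. Part 1 improves the exponents to $1/(d+s/2)$ and $1/d$, and part 2 shows that no further improvement is possible for any $s$.

## 5 Analyzing the test error

We observe $y_i=f(x_i)+\varepsilon_i$ for $i\le n$, with independent $x_i\sim\nu$ and $\varepsilon_i\sim\mathcal N(0,\sigma^2)$, where $\sigma>0$. For $\tau>0$ let
$$\hat f_\tau(x)=\frac1n\sum_iK(x,x_i)\,[\mathbf K^{-1}g_\tau(\mathbf K)\mathbf y]_i,\qquad g_\tau(\lambda)=\frac{\lambda}{\lambda+\tau}\quad\text{or}\quad g_\tau(\lambda)=1-e^{-\lambda/\tau}.$$
The first choice is ridge regression. The second is the infinitely wide network, started from zero output and trained by gradient flow for time $1/\tau$.

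We measure error by
$$\mathcal E(h)=\int\min\{1,(h-f)^2\}\,d\nu.$$
This is at most the mean squared error of $h$. It is equivalent, up to constants, to the mean squared error after clipping $h$ at any fixed level above $\|f\|_\infty+1$. Let $\mathcal E_n^*$ be the infimum of $\mathcal E(\hat f_\tau)$ over both algorithms and all $\tau>0$.

**Theorem 5.1.** Let $\beta>0$ and let $D$ be as in (2).

1. Let $0<s\le d$ and suppose $\mathcal P(r)\le Br^{-s}$ for $n^{-1/s}\le r\le1$. For every $f\in C^\beta$, ridge regression with a suitable deterministic $\tau$ satisfies
$$\mathbb E\,\mathcal E(\hat f_\tau)\le Cn^{-2\beta/(2\beta+D)}.$$
The constant depends on $\nu$ only through $s$ and $B$.

Now let $M$ be any manifold of dimension $s$, with $1\le s<d$.

2. There is $f\in C^\beta$ such that, for every fixed $A\ge1$, if $\nu$ is uniform on the $n^{-A}$-neighborhood of $M$ in $\mathbb S^d$, then
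$$\mathbb P\big(\mathcal E_n^*\ge n^{-2\beta/(2\beta+D)-\epsilon}\big)\to1\quad\text{for every }\epsilon>0.\tag{4}$$
3. Arbitrarily close to $M$ in the $C^\infty$ topology there is a manifold $M'$ such that (4) holds for the uniform measure on $M'$ and some $f\in C^\beta$. Neither $M'$ nor $f$ depends on $n$.
4. If $M$ is real-analytic and $\nu$ is uniform on $M$ itself, the bound in part 1 holds with $s$ in place of $D$.

Part 1 applies to the measures in parts 2 and 3, so the exponent is exact in both settings. Part 4 shows that the intrinsic rate can occur. By parts 2 and 3, it is destroyed by input noise of size $n^{-100}$, or by an arbitrarily small smooth deformation.

The mechanism is a mismatch between resolution and capacity. To resolve frequency $k$ along the manifold, training must reach eigenvalues of size $e^{-t}$. At that level the kernel also resolves about $t$ polynomial degrees across each thin direction of the data. It then fits label noise in about $k^D$ directions, where $k^s$ would have sufficed.

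**Remark 5.2 (ReLU).** For ReLU, $\mathcal H$ is the Sobolev space $H^{(d+1)/2}(\mathbb S^d)$ (Holzmüller & Schölpple, 2026), whose trace on $M$ is $H^{(s+1)/2}(M)$. Hence $N_{\rm eff}(\tau)\le C\tau^{-s/(s+1)}$. For Lipschitz $f$, truncating the Laplace eigenfunction expansion bounds the approximation term in Lemma C.1 by $C\tau^{2/(s+1)}$. Taking $\tau=n^{-(s+1)/(s+2)}$ gives the rate $n^{-2/(2+s)}$ on every manifold. Input noise of size $n^{-A}\le\tau$ changes only the constants, because $\|K(x,\cdot)-K(y,\cdot)\|_{\mathcal H}^2\le C|x-y|$.

## 6 Conclusion

The decay of the NTK power series determines how much a wide network gains from low-dimensional data. In the worst case Tanh retains one third of the reduction from $d$ to $s$, GELU retains none, and no fixed depth changes this.

Our results concern fixed $d$, fixed initialization scales and infinite width, and the two bounds on the test error differ by a factor $n^{o(1)}$. The upper bound uses a stretched-exponentially small ridge, so it is a statistical statement and not a computational one. It remains open whether feature learning, or weight scales that grow with $n$, restore the intrinsic rate for these networks.

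# Appendix

- Appendix A proves Lemma 3.1 and derives the properties of $\mathcal H$ that we need.
- Appendix B proves the results of Section 4.
- Appendix C proves Theorem 5.1.

Throughout, $t$ and $n$ are sufficiently large and $\|\cdot\|_\nu$ is the $L^2(\nu)$ norm.

## A The power series of a smooth NTK

### A.1 Proof of Lemma 3.1

*Hermite coefficients.* Estimates of this kind are classical (Boyd, 1984). Gaussian integration by parts gives $\mu_p(\phi)=\mathbb E\phi^{(p)}(X)/\sqrt{p!}$ for $X\sim\mathcal N(0,1)$. For large $p$ with $p-r$ even,
$$|\mu_p(\phi)|=\frac1{\sqrt{p!}}\int\psi(\xi)\xi^{p-r}e^{-\xi^2/2}d\xi\asymp p^{-r/2-1/4}\,\mathbb E\psi(\chi),$$
where $\chi^2$ is chi-squared with $p-r+1$ degrees of freedom. For $p-r$ odd the coefficient vanishes. We have $p/2\le\chi^2\le2p$ with probability at least $1-e^{-cp}$, and $\theta\le1$. Hence, for large $p$, the coefficients of $R$ satisfy
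$$R_p\le Ce^{-cp^\theta},\qquad R_p+R_{p+1}\ge e^{-Cp^\theta}.$$

*Upper bound.* Call a series admissible if its coefficients lie in $[0,Ce^{-cp^\theta}]$ for some $c,C$. Sums and derivatives preserve admissibility. So do products, since $p^\theta$ is subadditive. By (1) it remains to treat $F\circ G$, for admissible $F,G$ with $G(1)=1$. We use a standard truncation (Nagaev, 1979).

Let $X,X_1,X_2,\dots$ be independent with probability generating function $G$. Choose $\epsilon>0$ and $B\ge1$ with $\mathbb E[Xe^{\epsilon X^\theta}]\le B$. Put $a=\epsilon p^{\theta-1}$ and $I=\lfloor p/(2B)\rfloor$. The $p$th coefficient of $F\circ G$ is at most
$$\sum_{i>I}F_i+F(1)\,\mathbb P(X_1+\dots+X_I\ge p).$$
On $\{X\le p\}$ we have $aX\le\epsilon X^\theta$, so $\mathbb E[e^{aX};X\le p]\le1+aB$. The probability above is therefore at most $I\,\mathbb P(X>p)+e^{-ap/2}\le Ce^{-cp^\theta}$. The sum obeys a bound of the same form.

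*Lower bound.* Write $\succeq$ for coefficientwise comparison and fix $i\ge1$ with $R_i>0$. Then $R\circ G\succeq R_iG(0)^{i-1}G$. Every $\Sigma^{(l)}(0)$ is positive, so $\Theta^{(L+1)}\succeq\Sigma^{(L+1)}\succeq c\,\Sigma^{(2)}$. Thus
$$c_p\ge c\sum_qR_q\,\mathbb P\big(\mathrm{Bin}(q,\gamma_w^2)=p\big)>0.$$
For the two integers $q$ nearest to $p/\gamma_w^2$, the probability is at least $c/\sqrt p$. This gives the claim. ∎

### A.2 Polynomials and the RKHS

For a homogeneous polynomial $g_p$ of degree $p$, let $\|g_p\|$ be the Frobenius norm of its symmetric tensor. This is the RKHS norm of $\langle x,y\rangle^p$. It is rotation invariant and submultiplicative, with $\|x^\alpha\|^2=\alpha!/|\alpha|!$ and $|g_p(\zeta)|\le\|g_p\||\zeta|^p$ for complex $\zeta$. Every $h\in\mathcal H$ has a representation, linear in $h$, of the form
$$h=\sum_p\sqrt{c_p}\,h_p,\qquad\sum_p\|h_p\|^2=\|h\|_{\mathcal H}^2.$$

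For a polynomial $g=\sum_pg_p$, set $[g]=\sum_p\|g_p\|$. This norm is submultiplicative. It lies between the supremum on the sphere and the sum of the absolute coefficients. Lemma 3.1 gives
$$\deg g\le at^{1/\theta}\quad\Longrightarrow\quad\|g\|_{\mathcal H}\le e^{C_at}[g].\tag{5}$$
We will use $W_z(x)=(1+\langle x,z\rangle)/2$. It has $[W_z]=1$ and equals $1-|x-z|^2/4$ on the sphere.

**Lemma A.1.** Let $\Phi$ be holomorphic near $\{v\in\mathbb C^{d'}:|v|\le2\}$, with $d'\le d$. Suppose it maps real points into $\mathbb S^d$ and $|\Phi-\Phi(0)|\le C\ell$. Then there is a linear map $T$ from $\mathcal H$ to polynomials of degree at most $Ct$ such that, whenever $\|h\|_{\mathcal H}\le1$,
$$\|Th\|_2\le e^{Ct},\qquad|h(\Phi(v))-Th(v)|\le e^{-t}\quad\text{for real }|v|\le1.$$

*Proof.* Truncate the series for $h$ at degree $p=\lceil Ct^{1/\theta}\rceil$. By Cauchy–Schwarz, the error on the sphere is at most $e^{-t}/2$.

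The identity $\sum_i\Phi_i^2=1$ extends to complex points, so $|\Phi|^2=1+2|\operatorname{Im}\Phi|^2\le1+C\ell^2$. The truncated series composed with $\Phi$ is therefore bounded by $Ce^{Cp\ell^2}\le e^{Ct}$ on $|v|\le2$. Its homogeneous part of degree $i$ is at most $e^{Ct}2^{-i}$ on the unit ball. Take $Th$ to be its Taylor polynomial, with degree a sufficiently large multiple of $t$. Cauchy's estimate bounds the coefficients. ∎

**Lemma A.2.** If $\deg q\le m=\lceil bt\rceil$ and $p=\lceil2m/\ell^2\rceil$, then $\|W_z^p\,q(v_z)\|_{\mathcal H}\le e^{C_bt}\|q\|_2$.

*Proof.* Rotate so that $z$ is the zeroth coordinate vector. Let $1\le|\alpha|=a\le m$ and $I\sim\mathrm{Bin}(p,1/2)$. Since $\|x_0^ix^\alpha\|^2\le\binom{i+a}a^{-1}$, Jensen's inequality gives
$$[W_z^pv_z^\alpha]^2\le\ell^{-2a}\,\mathbb E\binom{I+a}a^{-1}\le\ell^{-2a}2^a\binom{p+a}a^{-1}\le\Big(\frac{2a}{p\ell^2}\Big)^a\le1.$$
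The second step uses $\binom pi/\binom{i+a}a=\binom{p+a}{i+a}/\binom{p+a}a$. The bound $1$ also holds for $\alpha=0$. Sum over $\alpha$ and apply (5). ∎

**Lemma A.3.** Every polynomial $g$ of degree at most $k$ satisfies $\|g\|_{\mathcal H}\le e^{Ct}\sup_{\mathbb S^d}|g|$. For fixed $a$, every $h$ with $\|h\|_{\mathcal H}\le e^{at}$ is uniformly within $e^{-t}$ of a polynomial of degree at most $C_ak$.

*Proof.* By Azevedo & Menegatto (2015), reproved as Theorem 4.6 of Murray et al. (2023), the eigenvalue of $K$ on spherical harmonics of degree $j$ is $\bar\lambda_j=\sum_pc_pb_j(p)$. The sum runs over $p\ge j$ with $p-j$ even, and
$$b_j(p)=\frac{\pi^{d/2}}{2^{j-1}}\,\frac{\Gamma(p+1)\,\Gamma(\frac{p-j+1}2)}{\Gamma(p-j+1)\,\Gamma(\frac{p+j+d+1}2)}.$$
Here $b_0(p)\asymp b_1(p)\asymp p^{-d/2}$ and $b_{j+2}(p)/b_j(p)=(p-j)/(p+j+d+1)$. Consequently $b_j(p)\le Ce^{-cj^2/p}$, and $b_j(p)\ge cp^{-d/2}e^{-Cj^2/p}$ when $p\ge2j$.

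The quantity $p^\theta+j^2/p$ is smallest at $p\asymp j^{2/(1+\theta)}$. Hence $\log(1/\bar\lambda_j)\asymp j^{2\theta/(1+\theta)}$ for large $j$. Both claims now follow from $k^{2\theta/(1+\theta)}\asymp t$. For the second, the harmonics of $h$ above degree $j_0$ contribute at most $C\|h\|_{\mathcal H}(\sum_{j>j_0}j^{d-1}\bar\lambda_j)^{1/2}$ at each point. ∎

## B Analyzing the spectrum on arbitrary data

By the min–max principle, $N(t)$ is the largest dimension of a subspace of $\mathcal H$ whose nonzero elements satisfy $\|h\|_\nu^2>e^{-t}\|h\|_{\mathcal H}^2$.

### B.1 Proof of Theorem 4.1

Put $m=\lceil bt\rceil$. Let $V_z$ be the space of polynomials spanned by those eigenvectors of the moment matrix whose eigenvalues exceed $e^{-m}$. The balls $B(z,\ell)$, $z\in Z$, cover the support, and $|Z|\le C\ell^{-d}\le t^C$.

*First inequality.* Apply Lemma A.1 to $\Phi(v)=(1-\ell^2\sum_iv_i^2)^{1/2}z+\ell v$ to obtain $T_z$. For large $b$, its values have degree at most $m$. The conditions $T_zh\perp V_z$, $z\in Z$, define a subspace of codimension at most $\sum_z\operatorname{rk}_z(m)$. If $h$ is a unit vector of this subspace, then
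$$\|h\|_\nu^2\le2e^{-2t}+2|Z|e^{-m}e^{2Ct}.$$
Here $C$ is independent of $b$, so the right side is at most $e^{-t}$ for large $b$.

*Second inequality.* The set $Z$ splits into at most $C$ subsets, each $4\ell$-separated. Let $Z'$ be the one with the largest total local rank. With $p$ as in Lemma A.2, consider
$$h=\sum_{z\in Z'}W_z^p\,q_z(v_z),\qquad q_z\in V_z,\qquad\max_z\|q_z\|_2=1.$$
That lemma gives $\|h\|_{\mathcal H}\le e^{Ct}$.

Let $z$ attain the maximum. On $B(z,\ell)$ we have $W_z^p\ge e^{-m}$, so the $z$th term has $L^2(\nu)$ norm at least $e^{-3m/2}$ on this ball. For $x$ in the ball and $z'\ne z$, put $r=|x-z'|/\ell\ge3$. The $z'$th term at $x$ is at most
$$(m+1)^{d/2}r^me^{-mr^2/2}\le(m+1)^{d/2}e^{-3m}.$$
It follows that $\|h\|_\nu\ge e^{-2m}$. The map $(q_z)\mapsto h$ is thus injective, and $N(Ct)\ge\sum_{z\in Z'}\operatorname{rk}_z(m)$. ∎

The first bound in (3) follows from $\operatorname{rk}_z(m)\le(m+1)^d$. For the second, use $\mathcal P(r')\le C(r/r')^d\mathcal P(r)$ for $r'\le r$, together with
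$$N_{\rm eff}(e^{-at})\le N(at)+\sum_{i\ge0}e^{-i}N(at+i+1).\tag{6}$$

### B.2 Polynomials on non-flat sets

For part 2 of Theorem 4.2 we need a Remez-type inequality whose constant is exponential in the degree. Related results are due to Pommerenke (1979) in one variable, Jonsson & Wallin (1984) for fixed degree, and Brudnyi & Brudnyi (2007) for sets of dimension above $d-1$. We include a proof of the form that we use.

**Lemma B.1.** Let $0\in E\subset\mathbb R^d$ and $r_0,\epsilon\in(0,1]$. Suppose that for all $y\in E\cap B(0,r_0)$, $r\le r_0$ and unit vectors $a$, some $y'\in E\cap B(y,r)$ has $|\langle y'-y,a\rangle|\ge\epsilon r$. Then, for every $m\ge2$ and every polynomial $q$ of degree at most $m$, there is $y\in E\cap B(0,r_0)$ such that $|q|\ge C^{-m}\|q\|_2$ on $B(y,m^{-C})$.

*Proof.* Assume $q\neq0$. Let $a_j(y)$ be the supremum, on the complex unit ball, of the degree-$j$ homogeneous part of $q(y+\cdot)$. Let $H(y,r)=\max_ja_j(y)r^j$, and let $\iota(y,r)$ be the largest maximizing index.

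We claim that there are constants $\rho,\eta\le1/4$ with the following property. If $y\in E\cap B(0,r_0)$, $r\le r_0$ and $\iota=\iota(y,r)\ge1$, then some $y'\in E\cap B(y,\rho r)$ satisfies
$$\iota(y',\eta\rho r)\le\tfrac{4d+3}{4d+4}\,\iota,\qquad H(y',\eta\rho r)\ge C^{-\iota}H(y,r).\tag{7}$$

Normalize so that $y=0$, $\rho r=1$ and $a_\iota(0)=1$. Then $H(y,r)=\rho^{-\iota}$ and $a_j(0)\le\rho^{j-\iota}$. Let $Q$ be the Taylor polynomial of $q$ of degree $m'=\lfloor(1+\frac1{2d})\iota\rfloor$. On the complex ball of radius $2$,
$$|q|\le2\rho^{-\iota},\qquad|q-Q|\le4^\iota(2\rho)^{\iota/(2d)}.\tag{8}$$

By hypothesis we can choose $y_0=0,y_1,\dots,y_d\in E\cap B(0,1)$, each at distance at least $\epsilon$ from the affine span of its predecessors. Their barycentric coordinates $b_0,\dots,b_d$ are bounded by $C$ on the complex unit ball. Write $Q=\sum_{|\alpha|=m'}\gamma_\alpha b^\alpha$. Since $a_\iota(0)=1$, some $\alpha$ has $|\gamma_\alpha|\ge C^{-\iota}$. Choose $i$ with $\alpha_i\ge m'/(d+1)$.

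In variables $(\zeta_l)_{l\ne i}$, the number $\gamma_\alpha$ is a Taylor coefficient, of order $m'-\alpha_i\le\frac{2d+1}{2d+2}\iota$, of
$$\Big(1+\sum_l\zeta_l\Big)^{m'}Q\Big(\frac{y_i+\sum_l\zeta_ly_l}{1+\sum_l\zeta_l}\Big).$$
This coefficient is unchanged if $Q$ is replaced by its Taylor polynomial of that order at $y_i$. Apply Cauchy's estimate on $|\zeta_l|\le1/(2d)$. It shows that, for some $j\le\frac{2d+1}{2d+2}\iota$, the degree-$j$ part of $Q$ at $y_i$ has supremum at least $C_1^{-\iota}$, with $C_1$ independent of $\rho$.

Fix $\rho$ so small that (8) and Cauchy's estimate give $a_j(y_i)\ge(2C_1)^{-\iota}$. By (8), also $a_{j'}(y_i)\le2\rho^{-\iota}$ for all $j'$. Fix $\eta$ with $\eta^{1/(4d+4)}<\rho/(4C_1)$. Then $a_{j'}(y_i)\eta^{j'}<a_j(y_i)\eta^j$ whenever $j'>\frac{4d+3}{4d+4}\iota$. This proves (7) with $y'=y_i$.

Now iterate (7), starting from $(0,r_0)$. The centers stay in $B(0,r_0/3)$ and the indices decrease geometrically. After $O(\log m)$ steps we reach $(y,r)$ with $\iota(y,r)=0$, $r\ge m^{-C}$ and
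$$|q(y)|=H(y,r)\ge C^{-m}H(0,r_0)\ge C^{-m}\|q\|_2.$$
Since $a_j(y)r^j\le|q(y)|$ for all $j$, we have $|q|\ge|q(y)|/2$ on $B(y,r/3)$. ∎

### B.3 Proof of Theorem 4.2

*Part 1.* By (2) and (3), $N(t)\le Ct^\kappa$, which is the claim.

*Part 2.* Let $E=\operatorname{supp}\nu$ and $z\in E$. For $x\in E$ near $z$ and a unit vector $a\perp z$, put $a_T=a-\langle a,x\rangle x$. Then $|a_T|\ge3/4$ and
$$\langle x'-x,a\rangle=\langle x',a_T\rangle-\tfrac12\langle a,x\rangle|x'-x|^2.$$
Hence $v_z(E\cap B(z,\ell/2))$ satisfies the hypothesis of Lemma B.1, with constants independent of $z$ and $t$.

For every $q$ of degree at most $t$, we obtain a ball inside $B(z,\ell)$, centered on $E$ and of radius $t^{-C}$, on which $|q(v_z)|\ge e^{-Ct}\|q\|_2$. Regularity gives
$$\int_{B(z,\ell)}q(v_z)^2d\nu\ge e^{-Ct}\|q\|_2^2.$$
For $b>C$ it follows that $\operatorname{rk}_z(\lceil bt\rceil)\ge ct^d$. Since $|Z|\asymp\ell^{-s}$, Theorem 4.1 yields $N(Ct)\ge ct^\kappa$. Part 1 gives the reverse inequality.

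For the Gram matrix, apply Chernoff's bound and a union bound over nets at dyadic radii. With probability at least $1-1/n$, every ball centered on $E$ of radius $r\in[n^{-1/(2s)},1]$ has empirical mass at least $cr^s$. The argument above then applies to the empirical measure for all $t\le n^c$.

*Part 3.* Fix a finite analytic atlas. Restrict the charts to balls of radius $c\ell$ and rescale. This covers the manifold by $C\ell^{-s}$ maps that satisfy Lemma A.1 with $d'=s$. On the common kernel of the resulting maps $T$ we have $\|h\|_\nu\le e^{-t}\|h\|_{\mathcal H}$. Hence $N(t)\le C\ell^{-s}t^s=Ck^s$.

Conversely, project $\nu|_{B(z,\ell)}$ to the $s$ coordinates of $v_z$ tangent to the manifold at $z$. The image dominates $c\ell^s$ times Lebesgue measure on a fixed ball. On that ball, every polynomial $q$ of degree at most $t$ has $L^2$ norm at least $e^{-Ct}\|q\|_2$. So $\operatorname{rk}_z(\lceil bt\rceil)\ge ct^s$ for large $b$, and Theorem 4.1 applies. ∎

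## C Analyzing the test error

Write $K_x=K(x,\cdot)$, $\hat\Sigma=\frac1n\sum_iK_{x_i}\otimes K_{x_i}$ and $\|h\|_n^2=\frac1n\sum_ih(x_i)^2$. Define the leverage
$$L_\tau(x)=\tfrac1n\langle K_x,(\hat\Sigma+\tau)^{-1}K_x\rangle_{\mathcal H}.$$

### C.1 Upper bounds

**Lemma C.1.** For any bounded kernel, ridge regression satisfies
$$\mathbb E\,\mathcal E(\hat f_\tau)\le8\inf_{g\in\mathcal H}\big(\|f-g\|_\nu^2+\tau\|g\|_{\mathcal H}^2\big)+C(1+\sigma^2)\frac{N_{\rm eff}(\tau)}n.$$
Moreover, an independent point $x\sim\nu$ has $\mathbb P(L_\tau(x)>1)\le4N_{\rm eff}(\tau)/n$.

*Proof.* Draw $n+1$ examples, with unnormalized Gram matrix $G$, and put $S=G(G+n\tau I)^{-1}$. Concavity of $X\mapsto\operatorname{Tr}X(X+n\tau)^{-1}$, applied to $\sum_iK_{x_i}\otimes K_{x_i}$, gives $\mathbb E\operatorname{Tr}S\le2N_{\rm eff}(\tau)$. The last diagonal entry of $S$ equals $L_\tau(x_{n+1})/(1+L_\tau(x_{n+1}))$. Exchangeability and Markov's inequality prove the second claim.

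Let $\mathbf f=(f(x_i))_i$ and $e=S\mathbf y-\mathbf f$. The predictor trained without example $i$ has error $(e_i-S_{ii}\varepsilon_i)/(1-S_{ii})$ at $x_i$. Separating the cases $S_{ii}>1/2$ and $S_{ii}\le1/2$, its truncated squared error is at most
$$2S_{ii}+8e_i^2+8S_{ii}^2\varepsilon_i^2.$$
For every $g\in\mathcal H$, optimality of ridge regression on noiseless labels gives
$$|(I-S)\mathbf f|^2\le\sum_i(f-g)(x_i)^2+n\tau\|g\|_{\mathcal H}^2.$$
The noise adds at most $\sigma^2\operatorname{Tr}S$ to the conditional expectation of $|e|^2$. Average over $i$ and use exchangeability. ∎

*Proof of Theorem 5.1, parts 1 and 4.* Choose $t$ so that
$$k=n^{1/(2\beta+D)}.\tag{9}$$
Jackson's theorem gives a polynomial $g$ of degree at most $k$ with $\sup_{\mathbb S^d}|f-g|\le Ck^{-\beta}$. By Lemma A.3, $\tau\|g\|_{\mathcal H}^2\le e^{-t}$ for $\tau=e^{-at}$ with $a$ a large constant.

Since $D\ge s$, we have $\ell\ge1/k\ge n^{-1/s}$. Thus (3) gives $N_{\rm eff}(\tau)\le Ck^D$. Lemma C.1 bounds the error by $C(k^{-2\beta}+k^D/n)$, which proves part 1.

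For part 4, take $k=n^{1/(2\beta+s)}$. Part 3 of Theorem 4.2 and (6) give $N_{\rm eff}(\tau)\le Ck^s$, and the same argument applies. ∎

### C.2 The data and the target

It remains to prove parts 2 and 3, which we treat together. Keep the choice (9), so that $t$ is of the order of a positive power of $n$.

After a rotation, write $x=(x_0,u,w)\in\mathbb R\times\mathbb R^s\times\mathbb R^{d-s}$, so that near $(1,0,0)$ the manifold is a graph $w=F(u)$. Fix a small cube $U$, centered at $0$ and well inside this chart, over which $x_0\ge3/4$.

Choose cubes $Q_j,Q_j'\subset U/2$ of side $c/j^2$, for $j\ge1$. Choose smooth cutoffs $\chi_j,\chi_j'$ that equal $1$ on them, have pairwise disjoint supports in $U/2$, and have $r$th derivatives bounded by $C_rj^{2r}$. The target is
$$f(x)=\sum_j2^{-\beta j}\chi_j'(u)\cos(2\pi2^ju_1).$$
Its terms have disjoint supports and uniformly bounded $C^\beta$ norms, so $f\in C^\beta$.

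In each setting we now define a thickness $\delta$, a polynomial map $P$, a set $\Omega$ and a number $\Lambda=n^{o(1)}$. We write $\tilde w=w-P(u)$.

**With input noise (part 2).** Let $\delta=n^{-A}$. In the chart, the neighborhood lies between $\{|w-F(u)|\le2c_1\delta\}$ and $\{|w-F(u)|\le C\delta\}$. There $\nu$ has density comparable to $\delta^{s-d}$. Since $F$ is $C^\infty$, Jackson's theorem gives $P$ of degree $n^{o(1)}$ with $|P-F|\le c_1\delta$ on $U$. Within the chart, put $\Omega=\{u\in U/2,\ |\tilde w|\le c_1\delta\}$. Put $\Lambda=\max\{\deg P,(\log n)^{2s+1}\}$.

**Without input noise (part 3).** Polynomials are dense in every $C^r$ norm. After an arbitrarily small perturbation of $M$, made with a cutoff, we may therefore assume that $F$ equals a fixed polynomial map $P$ on $U$. Define $M'$ by replacing the graph over $U$ with
$$w=P(u)+\epsilon_0\sum_je^{-j^2}\chi_j(u)\big(\cos(2\pi2^{ij}u_1)\big)_{i=1}^{d-s}.$$
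The series converges in every $C^r$ norm, and $\epsilon_0>0$ is as small as we like.

For sample size $n$, take $j=\lceil\log_2n\rceil$, $\omega=2^j$, $\delta=\epsilon_0e^{-j^2}$ and $\Lambda=(\log n)^{2s+1}$. Let $\Omega$ consist of the points of the graph over the middle half of $Q_j$ at which $|\cos(2\pi\omega^iu_1)|\le1/2$ for all $1\le i\le d-s$.

In both settings $\mathcal P(\ell)\le C\ell^{-s}$, and $\Lambda$ is at least each of $\deg P$, $\log(1/\delta)$ and $\log^3n$.

**Lemma C.2.** We have $\nu(\Omega)\ge1/\Lambda$. For $x^*\in\Omega$, define the polynomial
$$\Delta(x)=\frac{|u-u^*|^2}{\ell^2}+\frac{|\tilde w-\tilde w^*|^2}{\delta^2}.$$
Then $[\Delta]\le e^{C\Lambda}$, and $\Delta\le B_0$ on $\operatorname{supp}\nu\cap B(x^*,\ell/\Lambda)$ for a constant $B_0\ge1$. For $1/t\le\eta\le1/4$,
$$\nu\{x\in B(x^*,\ell/\Lambda):\Delta(x)\le\eta^2\}\le C\ell^s\eta^d.$$

*Proof.* The map $P$ is bounded on a fixed cube and has degree at most $\Lambda$. Its absolute coefficients therefore sum to at most $e^{C\Lambda}$, which bounds $[\Delta]$. On the support near $x^*$ we have $|\tilde w|\le C\delta$, which gives $B_0$. With input noise, both measure estimates follow from the density bounds.

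Without input noise, $\nu$ is comparable to Lebesgue measure in $u$. Expand $u_1$ in base $\omega\ge n$. The condition $|u_1-u_1^*|\le\eta\ell$ leaves at most $C\eta\ell\omega$ values of $\lfloor\omega u_1\rfloor$. The $(i+1)$st digit determines $\omega^iu_1$ modulo $1$ to within $1/\omega$.

The slope of the cosine is bounded below where its absolute value is at most $3/4$. Hence requiring the $i$th cosine to lie within $\eta$ of its value at $x^*$ leaves at most $C\eta\omega$ choices for that digit. The admissible $u_1$ thus have measure at most $C\eta\ell\cdot\eta^{d-s}$, and the other coordinates contribute $C(\eta\ell)^{s-1}$.

Likewise, the conditions defining $\Omega$ hold for a fixed fraction of the values of each digit. So $\nu(\Omega)\ge cj^{-2s}\ge1/\Lambda$. ∎

### C.3 Functions of moderate norm miss the target

**Lemma C.3.** For fixed $a$, every $h$ with $\|h\|_{\mathcal H}\le e^{at}$ has $\mathcal E(h)\ge k^{-2\beta}n^{-o(1)}$, uniformly in $h$.

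*Proof.* By Lemma A.3, $h$ is within $e^{-t}$ of a polynomial $g$ of degree at most $Ck$. Let $j$ be minimal with $2^j\ge k\Lambda^2$.

Over $Q_j'$, the measure $\nu$ dominates a constant times an average of the measures $du$ on graphs $w=P(u)+\tilde w$. Without input noise $\tilde w=0$. With input noise, $\tilde w$ is uniform on the ball of radius $c_1\delta$.

Fix $\tilde w$ and $u_2,\dots,u_s$. Along the resulting curve, $g=g_1+g_2\sqrt Q$, where $g_1$, $g_2$ and $Q=1-|u|^2-|w|^2>0$ are polynomials in $u_1$. The zeros of $g$ are zeros of $g_1^2-g_2^2Q$, which has degree at most $Ck\Lambda$. If this polynomial vanishes identically, analyticity gives $g\equiv0$ or $g\equiv2g_1$. In all cases, $g$ either vanishes identically on the curve or has at most $Ck\Lambda$ zeros there.

The curve crosses at least $c2^j/j^2$ full periods of $f$, which is of larger order than $k\Lambda$. On at least half of these periods $g$ does not change sign. On one third of each such period, $fg\le0$ and $|f|\ge2^{-\beta j-1}$, so $|h-f|\ge2^{-\beta j-2}$. Integrating gives $\mathcal E(h)\ge cj^{-2s}2^{-2\beta j}$. ∎

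### C.4 Functions of moderate norm can be sharply peaked

**Lemma C.4.** There are a constant $C_2$ and a number $V=k^{-D}n^{o(1)}$ such that, for each $x^*\in\Omega$, some $h\in\mathcal H$ satisfies
$$h(x^*)=1,\qquad\|h\|_{\mathcal H}\le e^{C_2t},\qquad\|h\|_\nu^2\le V.$$

*Proof.* Put $m=\lfloor t/\Lambda^4\rfloor$, $\eta=\Lambda/m$ and $p=\lceil t/\ell^2\rceil$. With $T_m$ the Chebyshev polynomial, let
$$h=W_{x^*}^p\,\frac{T_m\big(1+(\eta^2-\Delta)/B_0\big)}{T_m(1+\eta^2/B_0)}.$$
The quotient has $[\,\cdot\,]$ norm at most $e^{Cm\Lambda}\le e^t$, and $\deg h\le p+2m\Lambda\le Ct^{1/\theta}$. So (5) gives the bound on $\|h\|_{\mathcal H}$.

Split the support of $\nu$ into three regions.

- Outside $B(x^*,\ell/\Lambda)$, we have $|h|\le\exp(-t/(4\Lambda^2)+Ct/\Lambda^3)$.
- Inside this ball, where $\Delta\ge\eta^2$, the numerator is at most $1$ in absolute value. Hence $|h|\le2e^{-cm\eta}=2e^{-c\Lambda}$.
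- On the remainder, $|h|\le1$. By Lemma C.2, this region has measure at most $C\ell^s\eta^d$.

The first two bounds are smaller than every power of $1/n$. By (2), $\ell^s\eta^d=k^{-D}n^{o(1)}$. ∎

### C.5 Proof of Theorem 5.1, parts 2 and 3

Fix one of the two algorithms and let $\tau_0=e^{-(2C_2+3)t}$. Both filters satisfy
$$0\le g_\tau\le1,\qquad g_\tau(\lambda)^2\le\lambda/\tau,\qquad\lambda(1-g_\tau(\lambda))^2\le\tau.\tag{10}$$
Below, "with high probability" means with probability tending to one.

**Step 1: the range $\tau\ge\tau_0$.** By (10), $\|\hat f_\tau\|_{\mathcal H}^2\le|\mathbf y|^2/(n\tau_0)$, which is at most $e^{Ct}$ with high probability. Lemma C.3 then gives $\mathcal E(\hat f_\tau)\ge k^{-2\beta}n^{-o(1)}$ simultaneously for all these $\tau$.

**Step 2: test points.** For the range $\tau<\tau_0$, draw $J=\lceil\log^2n\rceil$ points $z_1,\dots,z_J$ from $\nu(\cdot\mid\Omega)$, independently of each other and of the training data. Let $h_1,\dots,h_J$ be their peak functions from Lemma C.4, and let $\mathbf H=[h_a(z_b)]_{b,a}$. With high probability,
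$$\max_bL_{\tau_0}(z_b)\le1,\qquad\max_a\|h_a\|_n^2\le J^2V,\qquad\|\mathbf H-I\|\le\tfrac12.\tag{11}$$
Indeed, by Lemma C.1 and (3), the first condition fails with probability at most $CJ\Lambda k^D/n\to0$. By Markov's inequality, the second fails with probability at most $1/J$. The third follows from $\mathbb E\|\mathbf H-I\|_F^2\le J^2\Lambda V\to0$. We now condition on training inputs and test points that satisfy (11).

Trained on the labels $\mathbf h_a=(h_a(x_i))_i$, the algorithm returns $g_\tau(\hat\Sigma)h_a$. Let $r=g_\tau(\hat\Sigma)h_a-h_a$. By (10), $\|r\|_{\mathcal H}\le e^{C_2t}$ and $\|r\|_n^2\le\tau_0e^{2C_2t}$. Cauchy–Schwarz gives, for all $\tau<\tau_0$,
$$r(z_b)^2\le nL_{\tau_0}(z_b)\big(\|r\|_n^2+\tau_0\|r\|_{\mathcal H}^2\big)\le2ne^{-3t}\le e^{-2t}.\tag{12}$$
Thus the algorithm reproduces every peak at every test point.

**Step 3: label noise excites the peaks.** Put $\varsigma^2=\sigma^2/(nJ^3V)$. By (9), $\varsigma^2=k^{-2\beta}n^{-o(1)}$. By (11), $\varsigma^2\sum_a\mathbf h_a\mathbf h_a^T\preceq\sigma^2I$. We may therefore represent the label noise as
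$$\varepsilon=\varsigma\sum_a\xi_a\mathbf h_a+\varepsilon',$$
where $\xi\sim\mathcal N(0,I_J)$ and $\varepsilon'$ is an independent Gaussian vector. Since $\mathbf H\mathbf H^T\succeq I/4$, we may also write $2\mathbf H\xi=\zeta+\zeta'$, where $\zeta\sim\mathcal N(0,I_J)$ is independent of $(\zeta',\varepsilon')$.

The predictor is linear in the labels. By (12), uniformly in $\tau<\tau_0$,
$$\hat f_\tau(z_b)-f(z_b)=\frac\varsigma2\big(\zeta_b+\rho_b(\tau)\big)+O\big(\varsigma e^{-t}\|\xi\|_1\big).\tag{13}$$
Here $\rho_b(\tau)$ equals $\zeta_b'$ plus $2/\varsigma$ times the error at $z_b$ of the predictor trained with noise $\varepsilon'$. In particular, the path $\rho$ is independent of $\zeta$. The last term in (13) is $o(\varsigma)$ with high probability.

**Step 4: one parameter cannot cancel this noise.** For ridge regression, $\rho_b$ is a rational function of $\tau$ of degree at most $n$. For gradient flow, it is a constant plus a combination of at most $n$ real exponentials in $1/\tau$. In either case it is constant or takes each value at most $n$ times.

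Cut $\mathbb R$ into intervals at the points of $\frac1{10}\mathbb Z\cap[-J-1,J+1]$. As $\tau$ varies, the list of intervals containing $\rho_1(\tau),\dots,\rho_J(\tau)$ takes at most $CnJ^2$ values.

Condition on $\rho$ and fix one such list. The conditions $|\zeta_b|\le J$ and $|\zeta_b+\rho_b(\tau)|\le1/10$ confine $\zeta_b$ to a fixed interval of length $3/10$. This event has probability less than $1/8$. The probability that it occurs for at least $J/2$ indices is at most $2^J8^{-J/2}=2^{-J/2}$.

We have $nJ^22^{-J/2}\to0$, and $\max_b|\zeta_b|\le J$ with high probability. By a union bound and (13), with high probability,
$$\text{for every }\tau<\tau_0,\qquad|\hat f_\tau(z_b)-f(z_b)|\ge\varsigma/40\ \text{ for at least }J/2\text{ indices }b.\tag{14}$$

**Step 5: removing the test points.** Let $\mathcal B$ be the event that some rational $\tau<\tau_0$ has
$$\nu\big(|\hat f_\tau-f|\ge\varsigma/40\ \big|\ \Omega\big)\le\tfrac14.$$
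On $\mathcal B$, select the first such $\tau$ in a fixed enumeration. It depends only on the training data. Given these data, Markov's inequality shows that (14) fails with probability at least $1/2$ over the test points. Since (14) holds with high probability, $\mathbb P(\mathcal B)\to0$.

The map $\tau\mapsto\mathcal E(\hat f_\tau)$ is continuous. Outside $\mathcal B$, therefore,
$$\inf_{\tau<\tau_0}\mathcal E(\hat f_\tau)\ge\frac1{4\Lambda}\min\Big\{1,\frac{\varsigma^2}{1600}\Big\}=k^{-2\beta}n^{-o(1)}.$$
Combine this with Step 1 and take a union bound over the two algorithms. Since $k^{-2\beta}=n^{-2\beta/(2\beta+D)}$, this proves (4). ∎
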